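\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\fail}{\mathrm{fail}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Shared Scales for Lossless Quantization of\\ Residual and Multi-Branch Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantized neural network can run on integer hardware only after its remaining real parameters have been replaced by fixed-point numbers.
Lin et al.\ showed that Batch Normalization admits a replacement that changes no output and uses one denominator, the shared scale, for all parameter values. Their theory does not cover layers that add differently scaled branches, such as residual blocks.
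We find the asymptotically optimal shared scale for every number of branches. For $d$ branches and activations in $\{0,\dots,n\}$ there is a sharp threshold at $\kappa_d n^{d+1}$. Every larger scale is lossless for all parameters, and for large $n$ every scale smaller by a constant factor fails on a positive fraction of them.
The constant $\kappa_d$ equals the maximal determinant of a $d\times d$ zero-one matrix up to a factor polynomial in $d$, and $\kappa_2=1$. A residual block with $k$-bit activations, $k\ge4$, needs exactly $3k$ fractional bits.
We also show that random parameters need $(d+1)k+O(\log d)$ fractional bits, and that no other encoding of the layer is shorter to leading order.
\end{abstract}

\section{Introduction}
Quantized neural networks store weights and activations as short integers, so their convolutions need only integer arithmetic. Real numbers survive between the convolutions, in Batch Normalization (BN) \cite{ioffe} and in the step sizes of the tensors. Deployment methods usually round them to fixed-point numbers \cite{jacob,yao}, and the deployed network then computes a slightly different function. Small differences can matter: Chen et al.\ \cite{chen} report changed predictions when a few activations per million in one layer move by one unit.

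Lin, Sun, Xie, Zhou and Zhang \cite{lin} asked for a conversion with no error at all. They looked for a denominator $K$, fixed in hardware before the network is known, with which every BN channel can be reproduced exactly. For outputs in $\{0,\dots,A\}$ with $A\ge 27$, they proved that the least such $K$ lies between $A^2/4$ and $A^2/2$, and they computed it for activations of up to 8 bits.

Their analysis concerns a layer with a single integer input. So do the threshold compilation of \cite{finn} and the exact multiplier test of \cite{chen}. Many architectures, however, add several branches before rounding, residual networks \cite{he} being the standard example. We know of no earlier result on the optimal scale for such a layer. The problem also changes in nature. With one input, the slopes that reproduce a given channel form an interval between two Farey fractions \cite{dorst}. With several inputs they form a polytope, and one has to decide when every polytope of this kind meets a prescribed grid.

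In this paper we treat any number $d$ of branches. Our contributions are the following.
\begin{itemize}
\item We prove that lossless conversion has a sharp threshold at $K=\kappa_dn^{d+1}$, where $\kappa_d$ is the value of an extremal problem on lattices. The threshold is the same for powers of two, primes and highly composite scales (Theorem~\ref{thm:main}).
\item We solve the extremal problem for two branches. It follows that $2^{3k}$ is the least lossless power of two for a residual block with $k$-bit activations, for every $k\ge4$ (Theorem~\ref{thm:res}).
\item We show that the exponent $d+1$ also holds for typical parameters, uniformly in $n$ and $d$, and we give a matching lower bound on the length of any encoding (Theorem~\ref{thm:typ}).
\end{itemize}

The closest mathematical relative is the size of the integer weights of a threshold gate \cite{muroga,hastad,alonvu}. A single comparison is invariant under scaling, so no shared denominator arises there, but we borrow from that theory the use of determinants at a vertex of a linear program. Our lower bound transfers an extremal real lattice to integer instances, as Aliev and Gruber \cite{aliev} did for the Frobenius problem. For the transfer we prove a variant, with a coprimality condition, of the classical fact that integer matrices of a given large determinant are well distributed \cite{linnik,cou}. For $2\times2$ matrices see also \cite{ms}.

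Section~\ref{sec:form} states the problems, Section~\ref{sec:theory} gives the results, and Section~\ref{sec:bits} turns them into bit-widths. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}
Let $N\in\Z$ be the integer accumulator of a convolution. As in \cite{lin}, BN followed by a uniform activation quantizer computes $\clip(\lfloor (N+b)/t\rfloor,0,A)$ for two real numbers $t\neq0$ and $b$, where $\clip(y,0,A)=\min\{\max\{y,0\},A\}$.

Suppose that $d-1$ further branches are added before the quantizer. They carry integers $z=(z_2,\dots,z_d)$ with $0\le z_j\le n_j$, and each has its own real scale. The layer becomes
\[
\clip\left(\left\lfloor \frac{N+s\cdot z+b}{t}\right\rfloor,0,A\right),\qquad s\in\R^{d-1}.
\]
A residual block has $d=2$. Its coefficient $s$ is a free parameter whenever step sizes are calibrated or learned per tensor \cite{jacob,esser}, or the shortcut has its own BN. (If the shortcut is forced to have the step size of the output, then $s=t$ and the problem reduces to one input.)

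\begin{problem}\label{p1}
Given $A\ge2$ and $n_2,\dots,n_d\ge1$, find the positive integers $K$ such that for all real $t\ne0$, $s$, $b$ there are $T,B\in\Z$ and $S\in\Z^{d-1}$ with
\begin{equation}\label{eq:layer}
\clip\left(\left\lfloor \frac{N+s\cdot z+b}{t}\right\rfloor,0,A\right)
=\clip\left(\left\lfloor \frac{KN+S\cdot z+B}{T}\right\rfloor,0,A\right)
\quad\text{for all } N \text{ and } z.
\end{equation}
\end{problem}

\begin{problem}\label{p2}
Given $t,s,b$ and a suitable $K$, compute $T,S,B$.
\end{problem}

For $d=1$ these are the two problems of \cite{lin}. Following Appendix~E of that paper, we let $T=0$ stand for a comparison: the right side of \eqref{eq:layer} is then $A$ if $t(KN+S\cdot z+B)\ge0$, and $0$ otherwise. The left side is evaluated in exact real arithmetic.

It is convenient to work with a symmetric version. Let $\Omega=\prod_{j=1}^d\{0,\dots,n_j\}$ with all $n_j\ge1$. The \emph{pattern} of $(a,b)\in\R^d\times\R$ is the function $f(x)=\lfloor a\cdot x+b\rfloor$ on $\Omega$. We call $(a,b)$ \emph{convertible at scale $K$} if
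\begin{equation}\label{eq:sym}
\lfloor a\cdot x+b\rfloor=\left\lfloor\frac{M\cdot x+B}{K}\right\rfloor\quad\text{for all }x\in\Omega
\end{equation}
for some $M\in\Z^d$ and $B\in\Z$. This property depends only on $(a,b)$ modulo $1$. When $K$ is a power of two, \eqref{eq:sym} is also the multiply-and-shift form of adding $d$ quantized tensors, before saturation.

The scale $K$ is \emph{lossless} if every $(a,b)$ is convertible, and $K(\Omega)$ denotes the least lossless scale. We write $\fail(K,\Omega)$ for the probability that a uniformly random $(a,b)\in[0,1)^{d+1}$ is not convertible. Convertibility at scale $K$ implies convertibility at every multiple of $K$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Analysis of Problem \ref{p1}}
The first step is the reduction of \cite[Proposition 1]{lin}, which extends directly. It exchanges the unbounded accumulator for the bounded output level.

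\begin{prop}\label{prop:red}
Let $n_1=A-1$ and $t>0$. Then \eqref{eq:layer} has an integer solution if and only if $((-t,s),\,b-t)$ is convertible at scale $K$ on $\Omega$. The solutions of Problem~\ref{p1} are exactly the lossless scales of $\Omega$.
\end{prop}

The \emph{slope set} of a pattern $f$ is the nonempty bounded open polytope
\[
P(f)=\{\alpha\in\R^d:\ \alpha\cdot(x-x')<f(x)+1-f(x')\ \text{ for all }x,x'\in\Omega\}.
\]
If \eqref{eq:sym} holds, then $M/K\in P(f)$. Conversely, if $M\in\Z^d$ and $M/K\in P(f)$, then
\begin{equation}\label{eq:bias}
B=\max_{x\in\Omega}\,(Kf(x)-M\cdot x)
\end{equation}
satisfies \eqref{eq:sym}. So \emph{convertibility means that $K\,P(f)$ contains an integer point}.

We now remove the sizes of $K$ and $\Omega$ from this condition. Write a point of $\R^{d+1}$ as $p=(\bar p,h(p))$, with projection $\bar p\in\R^d$ and height $h(p)\in\R$. Fix a shape $\rho\in\R_{>0}^d$. A \emph{cut} consists of a full-rank lattice $\Gamma\subset\R^{d+1}$ and finite sets $U,L\subset\Gamma$ with two properties. First, the projection of $U\cup L$ lies in a translate of $\prod_j[0,\rho_j]$. Second, the slope set
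\[
P(U,L)=\{\alpha\in\R^d:\ \alpha\cdot(\bar p-\bar q)<h(p)-h(q)\ \text{ for all }p\in U,\ q\in L\}
\]
is nonempty and bounded. The cut is \emph{blocking} if $P(U,L)$ contains no integer point. In words, $U$ can be separated from $L$ by a hyperplane, but not by one of integer slope. Define
\[
\kappa(\rho)=\sup\{\text{covolume of }\Gamma:\ (\Gamma,U,L)\text{ is a blocking cut}\},\qquad \kappa_d=\kappa(1,\dots,1).
\]

\begin{thm}\label{thm:main}
For every $d\ge1$ and $\rho\in\R^d_{>0}$ we have $0<\kappa(\rho)<\infty$, and the following hold for real $n>0$.
\begin{enumerate}
\item[(i)] If $n_j\le\rho_jn$ for all $j$, then every $K>\kappa(\rho)\,n^{d+1}$ is lossless.
\item[(ii)] For every $0<\lambda<\kappa(\rho)$ there are $c,n_0>0$ such that, if $n\ge n_0$ and $n_j\ge\rho_jn$ for all $j$, then $\fail(K,\Omega)\ge c$ for every $K\le\lambda n^{d+1}$.
\end{enumerate}
In particular, $K(\Omega)\sim\kappa(\rho)\,n^{d+1}$ as $n\to\infty$ with $n_j/n\to\rho_j$.
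\end{thm}

The substance is in part (ii). The lossless scales do not form an interval \cite[Appendix D]{lin}, so a lower bound has to defeat every $K$ separately, whatever its factorization. We do this by placing many approximate copies of one blocking cut in lattices of index exactly $K$. Since a positive fraction of the parameters fails, a network with sufficiently many independent uniform channels meets the worst case with high probability.

Let $D_d$ be the largest absolute determinant of a $d\times d$ matrix with entries in $\{0,1\}$.

\begin{prop}\label{prop:kappa}
For every $d\ge1$,
\[
\Big(\frac{D_d}{d+1}\Big)^{1/d}D_d\ \le\ \kappa_d\ \le\ \frac d2\Big(\Big\lfloor\frac d2\Big\rfloor+1\Big)D_d .
\]
\end{prop}

\begin{remark}
Hadamard's inequality and the second moment of a random sign determinant give the classical bounds $\sqrt{(d+1)!}\le2^dD_d\le(d+1)^{(d+1)/2}$. Hence the two sides above differ by a factor $O(d^{3/2})$, and $\log_2\kappa_d=\frac d2\log_2d+O(d)$. For $d=1$ both sides equal $1/2$, the constant in the upper bound of \cite{lin}.
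\end{remark}

For two branches we determine the constant for every shape, and the optimal power of two at finite sizes.

\begin{thm}\label{thm:res}
Let $d=2$.
\begin{enumerate}
\item[(i)] Every slope set $P(f)$ contains a translate of the rectangle $\big(0,\frac1{n_1^2n_2}\big)\times\big(0,\frac1{n_1n_2^2}\big)$. Hence every $K>n_1n_2\max(n_1,n_2)$ is lossless.
\item[(ii)] $\kappa(\rho_1,\rho_2)=\rho_1\rho_2\max(\rho_1,\rho_2)$. In particular $\kappa_2=1$.
\item[(iii)] Let $k\ge4$, $n_1\in\{2^k-2,\,2^k-1\}$ and $n_2=2^k-1$. Then $2^e$ is lossless if and only if $e\ge3k$.
\end{enumerate}
\end{thm}

The proof of (i) rests on a dichotomy. Either the pattern has a wide margin, or it is determined by just four inputs, and the claim becomes an inequality for quadrilaterals in a square. The extremal cut in (ii) is the Boolean AND gate.

The constants $c$ and $n_0$ in Theorem~\ref{thm:main} depend on $d$. The next result has no such dependence, and describes most parameters.

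\begin{thm}\label{thm:typ}
Let $\Omega=\{0,\dots,n\}^d$ with $n,d\ge1$, let $0<\eta<1$, and let $(a,b)$ be uniform on $[0,1)^{d+1}$.
\begin{enumerate}
\item[(i)] If $K\ge 2d\,n|\Omega|/\eta$, then $\fail(K,\Omega)\le\eta$.
\item[(ii)] If $K\le\dfrac{\eta^2\,n|\Omega|}{64000\,(d+1)^3}$, then $\fail(K,\Omega)\ge1-\eta$.
\item[(iii)] The smallest family $\mathcal F$ of functions that contains the pattern of $(a,b)$ with probability at least $1/2$ satisfies
$\log_2|\mathcal F|=(d+1)\log_2|\Omega|+d\log_2n+O(d\log 2d)$, with an absolute implied constant.
\end{enumerate}
\end{thm}

\begin{remark}
For $n=2^k-1$, a typical channel thus needs $(d+1)k+O(\log 2d)$ fractional bits. Part (iii) says that any fixed-length description that is exact for half of all channels, whether by tables, circuits or another number format, takes $d(d+2)k-O(d\log 2d)$ bits. The proof shows that fixed-point slopes with an index for the bias attain this length up to the error term.
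\end{remark}

\begin{remark}
One factor $n$ is the price of choosing the scale in advance. The parameters with a given pattern form a bounded full-dimensional polytope, each of whose vertices has a common denominator at most $D_d\prod_jn_j$ by Cramer's rule. Adding the numerators and the denominators of $d+2$ affinely independent vertices gives an interior point. So each channel is convertible at some scale of its own that is at most $(d+2)D_d\prod_jn_j$. Separate powers of two for each channel give no such saving, since the largest of them serves all channels.
\end{remark}

\subsection{Analysis of Problem \ref{p2}}
For $d=2$ and $K>n_1n_2\max(n_1,n_2)$, no search over integers is needed.
\begin{enumerate}
\item Form the pattern $f$ of Proposition~\ref{prop:red}.
\item Find $\alpha\in\R^2$ satisfying the linear inequalities
\[
\alpha\cdot(x-x')+\sum_{j=1}^2\frac{|x_j-x_j'|}{2n_1n_2n_j}\le f(x)+1-f(x')\qquad(x,x'\in\Omega).
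\]
The center of the rectangle in Theorem~\ref{thm:res}(i) is a solution.
\item Round $K\alpha$ to the nearest integer vector $M$, and take the bias from \eqref{eq:bias}.
\end{enumerate}
Rounding moves $\alpha_j$ by less than $1/(2n_1n_2n_j)$, so $M/K\in P(f)$. The proof of Proposition~\ref{prop:red} translates the result into $T,S,B$. For general $d$, the same procedure works with the linear program of Proposition~\ref{prop:margin} in Appendix~\ref{app:add}, at the scales stated there.

\section{Bit-Widths for Deployment}\label{sec:bits}
Hardware favors $K=2^e$, and we call $e$ the number of fractional bits.

\begin{cor}
Let $A=n_2=\dots=n_d=2^k-1$ with $k\ge2$. Then $(d+1)k+\lceil\log_2\kappa_d\rceil$ fractional bits solve Problem~\ref{p1}. For fixed $d$ and all large $k$, fewer bits do not.
\end{cor}

This follows from Theorem~\ref{thm:main}, with $n=2^k-1$ in part (i) and $n=2^k-2$ in part (ii). Table~\ref{tab} lists values for common activation widths.

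\begin{table}[h]
\centering
\caption{Fractional bits for lossless conversion with $k$-bit activations. The first row follows from \cite{lin}, the second from Theorem~\ref{thm:res}, and the third from $\kappa_3\le6$.}\label{tab}
\medskip
\begin{tabular}{l|ccccc}
\toprule
$k$ & 4 & 5 & 6 & 7 & 8\\
\midrule
BN alone (optimal) & 6 & 9 & 11 & 13 & 15\\
BN and one shortcut (optimal) & 12 & 15 & 18 & 21 & 24\\
BN and two shortcuts (sufficient) & 19 & 23 & 27 & 31 & 35\\
\bottomrule
\end{tabular}
\end{table}

Exact layers compose. If each quantized layer of a network has the form \eqref{eq:layer}, with $k$-bit output and at most one $k$-bit shortcut, then the single scale $2^{3k}$ reproduces every activation on every input. The depth, the width and the weights play no role.

\section{Conclusion}\label{sec:con}
We have located the threshold for lossless fixed-point conversion of layers with any number of branches. Each additional $k$-bit branch costs about $k$ fractional bits, both in the worst case and for typical parameters, and a residual block costs exactly $3k$.

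The exact value of $\kappa_d$ for $d\ge3$ remains open. Our lower bounds, like those of \cite{lin}, ask for agreement on all integer inputs of a layer, and not only on those produced by a particular data set. Our reference function uses exact arithmetic and the floor function, which covers rounding half up. It does not model ties-to-even or intermediate floating-point rounding, which raise the separate obstacles studied in \cite{chen}.

\appendix
\section{Additional Propositions}\label{app:add}
Throughout, $\|\cdot\|$ is the largest absolute entry and $\|\cdot\|_1$ is the sum of the absolute entries. We write $X\gg Y$ for $Y=O(X)$. For a pattern $f$, its \emph{upper} and \emph{lower} points are
\[
U_f=\{(x,f(x)+1):x\in\Omega\},\qquad L_f=\{(x,f(x)):x\in\Omega\},
\]
so that $P(f)=P(U_f,L_f)$.

\begin{prop}\label{prop:margin}
Let $V=\prod_jn_j$. Define the margin $\tau$ of a pattern $f$ as the maximum of $\beta_+-\beta_-$ subject to
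\[
f(x)\le\alpha\cdot x+\beta_-,\qquad\alpha\cdot x+\beta_+\le f(x)+1\qquad(x\in\Omega).
\]
There are an optimal solution and points $p_0,\dots,p_i\in U_f$ and $q_0,\dots,q_j\in L_f$, with $i+j=d$, at which the constraints are tight and for which the following hold. Put
\[
\Delta=|\det(\bar p_1-\bar p_0,\dots,\bar p_i-\bar p_0,\ \bar q_1-\bar q_0,\dots,\bar q_j-\bar q_0)|.
\]
\begin{enumerate}
\item[(i)] $\tau\Delta$ is a positive integer. If it is $1$, every point of $\Z^{d+1}$ is an integer affine combination of the $d+2$ points.
\item[(ii)] $\Delta\le(\min(i,j)+1)D_dV$.
\end{enumerate}
Consequently, every $K>\frac12(\lfloor d/2\rfloor+1)D_dV(n_1+\dots+n_d)$ is lossless.
\end{prop}

\begin{prop}\label{prop:mat}
Let $d\ge0$, let $G_*$ be a nonsingular real matrix of order $d+1$, and let $\eps>0$. There is $c>0$ such that for all large integers $K$, with $R=(K/|\det G_*|)^{1/(d+1)}$, at least $cR^{d(d+1)}$ integer matrices $G$ have the following properties: $\det G=K\operatorname{sign}(\det G_*)$, $\|G/R-G_*\|<\eps$, and the first $d$ rows of $G$ map $\Z^{d+1}$ onto $\Z^d$.
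\end{prop}

\begin{prop}\label{prop:four}
Let $d=2$ and let $x^0,\dots,x^3\in\Omega$ affinely span the plane. Suppose that positive integers $\lambda_0,\dots,\lambda_3$ with greatest common divisor $1$ satisfy
\[
\lambda_0+\lambda_1=\lambda_2+\lambda_3,\qquad\lambda_0x^0+\lambda_1x^1=\lambda_2x^2+\lambda_3x^3.
\]
Then every lossless $K$ equals $\sum_i\lambda_iu_i$ for some integers $u_0,u_1\ge1$ and $u_2,u_3\ge0$.
\end{prop}

\section{Proofs of Propositions and Theorems}

\subsection{Proof of Proposition \ref{prop:red}}
Negating $N,s,b,t$ and $S,B,T$ reduces the case $t<0$ to $t>0$. For $t>0$, letting $N\to\infty$ in \eqref{eq:layer} shows that $T\ge0$.

Let $1\le i\le A$. The left side of \eqref{eq:layer} is at least $i$ exactly when $N\ge-\lfloor-it+s\cdot z+b\rfloor$. For $T\ge0$, the right side is at least $i$ exactly when $N\ge-\lfloor(-iT+S\cdot z+B)/K\rfloor$. So \eqref{eq:layer} is equivalent to $T\ge0$ together with
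\[
\lfloor-it+s\cdot z+b\rfloor=\left\lfloor\frac{-iT+S\cdot z+B}{K}\right\rfloor\quad\text{for all }1\le i\le A\text{ and all }z.
\]
With $x=(i-1,z)$, this is \eqref{eq:sym} with integer slope $(-T,S)$ and integer bias $B-T$. If it holds with $T<0$, then its left side is nonincreasing in $i$ and its right side is nondecreasing. Both are then independent of $i$, and we may replace $(T,B)$ by $(0,B-T)$. Finally, $((-t,s),b-t)$ runs through all classes modulo $1$. \qed

\subsection{Proof of Proposition \ref{prop:margin}}
The objective is at most $1$. It is positive at $\alpha=a$, $\beta_-=b$, $\beta_+=\min_x(f(x)+1-a\cdot x)$. Since $\Omega$ affinely spans $\R^d$, the feasible polyhedron contains no line, and the maximum is attained at a vertex. Choose $d+2$ linearly independent constraints that are tight there. They must include both kinds, and they give the points $p_0,\dots,p_i,q_0,\dots,q_j$. Their independence says that $\Delta\ne0$.

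(i) Consider the $d+1$ integer vectors $p_r-p_0$ $(r\ge1)$, $q_r-q_0$ $(r\ge1)$ and $p_0-q_0$. The shear $(x,y)\mapsto(x,y-\alpha\cdot x)$ gives the first $d$ of them height $0$ and the last one height $\tau$. So their determinant is $\pm\tau\Delta$. If $\tau\Delta=1$, they form a basis of $\Z^{d+1}$.

(ii) Substitute $\bar q_r-\bar q_0=(\bar q_r-\bar p_0)-(\bar q_0-\bar p_0)$ and expand the determinant. At most $j+1$ terms are nonzero, and each is the determinant of the edges at one vertex of a simplex in the box. Such a determinant is affine in each vertex of the simplex, so its absolute value is largest when all vertices are corners of the box. It is therefore at most $D_dV$. The same argument applies with $i$ in place of $j$.

For the last claim, $\alpha+\delta\in P(f)$ whenever $\sum_rn_r|\delta_r|<\tau$. By (i) and (ii), $1/\tau\le(\lfloor d/2\rfloor+1)D_dV$. Rounding $\alpha$ to $K^{-1}\Z^d$ gives $\|\delta\|\le1/(2K)$, which is small enough. \qed

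\subsection{Proof of Proposition \ref{prop:mat}}
We use the Weil--Estermann bound \cite{estermann}: for all integers $r,r'$ and $Q\ge1$,
\begin{equation}\label{eq:kl}
\Big|\sum_{v\in(\Z/Q\Z)^\times}e^{2\pi\mathrm i(rv+r'v^{-1})/Q}\Big|\le\sigma_0(Q)\,\gcd(r,r',Q)^{1/2}\,Q^{1/2}.
\end{equation}
Here $\sigma_0(Q)=Q^{o(1)}$ is the number of divisors. For Euler's function we use $\varphi(Q)=Q^{1-o(1)}$ and $\sum_{Q\le X}\varphi(Q)\sim3X^2/\pi^2$.

We argue by induction on $d$. For $d=0$ take $G=(\pm K)$. Let $d\ge1$. After decreasing $\eps$ and replacing $G_*$ by a nearby matrix of the same determinant, we may assume that
\[
G_*=\begin{pmatrix}H&g\\ g'^{\top}&\gamma\end{pmatrix}
\]
with $H$ nonsingular of order $d$. We construct $G=\left(\begin{smallmatrix}Y&x\\ y^\top&z\end{smallmatrix}\right)$. Fix a small $\delta>0$. Constants in $O(\delta)$ depend only on $G_*$, and other constants may also depend on $\delta$.

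\paragraph{Choice of $Y$.}
Let $Q$ range over the integers with
\[
|\det H|R^d\le Q\le(1+\delta)|\det H|R^d,\qquad\gcd(Q,K)\le R^{1/2}.
\]
Summing over the divisors of $K$ larger than $R^{1/2}$, we see that the second condition excludes $O(\sigma_0(K)R^{d-1/2})=o(R^d)$ values. Hence $\sum_Q\varphi(Q)\gg R^{2d}$.

For each $Q$, the induction hypothesis applied to $H$ gives $\gg R^{d(d-1)}$ integer matrices $Y$ with $|\det Y|=Q$ and $\|Y/R-H\|=O(\delta)$, whose minors of order $d-1$ are coprime. As $\delta$ is small, all nonzero vectors of $Y\Z^d$ and $Y^\top\Z^d$ have length $\gg R$.

The Smith normal form is $Y=E_1\operatorname{diag}(1,\dots,1,Q)E_2$ with $E_1,E_2\in\mathrm{GL}_d(\Z)$. Let $w$ be the last column of $E_2^{-1}$, and let $w'^\top$ be the last row of $E_1^{-1}$. Then $Y^{-1}\equiv ww'^\top/Q$ modulo integer matrices. The maps $x\mapsto w'\cdot x$ and $y\mapsto w\cdot y$ identify $\Z^d/Y\Z^d$ and $\Z^d/Y^\top\Z^d$, respectively, with $\Z/Q\Z$.

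\paragraph{Conditions on $x$ and $y$.}
The matrix $(Y\ x)$ is surjective exactly when $v=w'\cdot x$ is a unit modulo $Q$. Since $\det G=(z-y^\top Y^{-1}x)\det Y$, an integer $z$ giving the required determinant exists exactly when
\[
(w\cdot y)\,v\equiv K'\pmod Q,\qquad\text{where }K'=-K\operatorname{sign}(\det G_*\det Y).
\]
Fix a unit $v$. As $(x,y)$ runs over the solutions with this $v$, the pair $(Y^{-1}x,Y^{-\top}y)$ runs over the whole class modulo $\Z^{2d}$ of
\begin{equation}\label{eq:pts}
\big(vw/Q,\ K'v^{-1}w'/Q\big).
\end{equation}

\paragraph{Equidistribution.}
We claim that the $\varphi(Q)$ points \eqref{eq:pts} become equidistributed modulo $1$ as $K\to\infty$, uniformly in $Q$ and $Y$. Fix a nonzero frequency $(\ell,\ell')\in\Z^{2d}$. Its Weyl sum is the sum in \eqref{eq:kl} with $r=\ell\cdot w$ and $r'=K'\,\ell'\cdot w'$.

If $\ell\ne0$, its order in $\Z^d/Y^\top\Z^d$ is $Q/\gcd(\ell\cdot w,Q)$. This order is $\gg R$, because $Y^\top\Z^d$ has no short vectors. So $\gcd(r,Q)=O(Q/R)$. If $\ell'\ne0$, the same argument and $\gcd(K,Q)\le R^{1/2}$ give $\gcd(r',Q)=O(Q/R^{1/2})$. In both cases the Weyl sum is $O(\sigma_0(Q)QR^{-1/4})=o(\varphi(Q))$. Weyl's criterion, applied along any sequence of choices of $Q$ and $Y$, proves the claim.

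Thus for $\gg\varphi(Q)$ units $v$ there is a solution with $\|Y^{-1}x-H^{-1}g\|<\delta$ and $\|Y^{-\top}y-H^{-\top}g'\|<\delta$. It satisfies $x/R=g+O(\delta)$, $y/R=g'+O(\delta)$ and
\[
\frac zR=\frac{\det G}{R\det Y}+\frac{y^\top Y^{-1}x}{R}
=\frac{\det G_*}{\det H}+g'^\top H^{-1}g+O(\delta)=\gamma+O(\delta).
\]
For small $\delta$ this gives $\|G/R-G_*\|<\eps$. Different pairs $(Y,v)$ give different matrices, so we have found $\gg R^{d(d-1)}\sum_Q\varphi(Q)\gg R^{d(d+1)}$ of them. \qed

\subsection{Proof of Theorem \ref{thm:main}}
(i) Suppose that a pattern $f$ is not convertible at scale $K$. The map $(x,y)\mapsto(x/n,Ky/n)$ takes $(\Z^{d+1},U_f,L_f)$ to a cut with slope set $KP(f)$ and covolume $K/n^{d+1}$. This cut is blocking, so $K\le\kappa(\rho)n^{d+1}$.

(ii) We do not yet assume that $\kappa(\rho)$ is finite. Take a blocking cut of covolume greater than $\lambda$, with slope set $P$, and fix $\alpha_0\in P$. Constants below may depend on this cut and on $\lambda$.

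\paragraph{Step 1: a stable cut.}
For $0<\theta<1$, the map $(x,y)\mapsto(x,\theta y+(1-\theta)\alpha_0\cdot x)$ multiplies the covolume by $\theta$. It replaces $P$ by $\alpha_0+\theta(P-\alpha_0)$, whose closure lies in $P$. A homothety of $\R^{d+1}$ leaves slope sets unchanged. Apply the first map with $\theta$ near $1$, and then a contracting homothety. We obtain a cut of covolume exactly $\lambda$ whose projection fits in a translate of the open box $\prod_j(0,\rho_j)$, and the closure of whose slope set contains no integer point.

Write this cut as $(G_*\Z^{d+1},G_*U_0,G_*L_0)$, with $\det G_*=\lambda$ and $U_0,L_0\subset\Z^{d+1}$. There are $\xi_0\in\R^d$, $\beta_0\in\R$ and $\eps>0$ such that the following hold whenever $(G',\xi,\alpha,\beta)$ is within $\eps$ of $(G_*,\xi_0,\alpha_0,\beta_0)$:
\begin{enumerate}
\item[(a)] $\xi+\bar p\in\prod_j(0,\rho_j)$ for all $p\in G'U_0\cup G'L_0$;
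\item[(b)] $h(p)-\alpha\cdot\bar p-\beta$ is positive on $G'U_0$ and negative on $G'L_0$;
\item[(c)] $P(G'U_0,G'L_0)$ contains no integer point;
\item[(d)] $\|G'^{-1}\|=O(1)$.
\end{enumerate}
Only (c) needs comment. Since the slope set is nonempty and bounded, $0$ is interior to the convex hull of the vectors $\bar p-\bar q$. So all slightly perturbed slope sets lie in a fixed ball. Each of the finitely many integer points of this ball strictly violates one of the defining inequalities, and this persists under perturbation.

\paragraph{Step 2: parameters that fail.}
Let $K\le\lambda n^{d+1}$ be large, and put $R=(K/\lambda)^{1/(d+1)}\le n$. Let $G$ be one of the matrices of Proposition~\ref{prop:mat}, let $X$ be its first $d$ rows, and put $G'=G/R$. The lattice $G\Z^{d+1}$ has index $K$ in $\Z^{d+1}$ and projects onto $\Z^d$. It therefore equals
\[
\Lambda_m=\{(x,\ Ky-m\cdot x):x\in\Z^d,\ y\in\Z\}
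\]
for some $m\in\{0,\dots,K-1\}^d$. For $w\in\Z^{d+1}$, define the integer $y(w)$ by $Gw=(Xw,\ Ky(w)-m\cdot Xw)$.

For $x_0\in\Z^d$ with $\|x_0/R-\xi_0\|<\eps$, let $E(G,x_0)$ be the set of classes modulo $1$ of the parameters
\[
a=\frac{m+\alpha}{K},\qquad b=\frac{R\beta}{K}-a\cdot x_0,\qquad\|\alpha-\alpha_0\|<\eps,\quad|\beta-\beta_0|<\eps.
\]
Let $f$ be the pattern of such a parameter. For $w\in U_0\cup L_0$, the point $x_0+Xw$ lies in $\Omega$ by (a). With $p=G'w$ we have
\[
y(w)-a\cdot(x_0+Xw)-b=\frac RK\big(h(p)-\alpha\cdot\bar p-\beta\big).
\]
By (b), $f(x_0+Xw)+1\le y(w)$ for $w\in U_0$, and $f(x_0+Xw')\ge y(w')$ for $w'\in L_0$. An integer point $M\in KP(f)$ would therefore satisfy $M\cdot X(w-w')<K(y(w)-y(w'))$, that is,
\[
(M-m)\cdot X(w-w')<h(Gw)-h(Gw')\qquad(w\in U_0,\ w'\in L_0).
\]
This contradicts (c). So no parameter in $E(G,x_0)$ is convertible.

\paragraph{Step 3: their measure.}
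Each set $E(G,x_0)$ has measure $(2\eps/K)^d(2\eps R/K)\gg R^{-d(d+2)}$. There are $\gg R^{d(d+1)}\cdot R^d=R^{d(d+2)}$ pairs $(G,x_0)$. It remains to show that a given $(a,b)$ lies in $O(1)$ of these sets.

First, $m$ is within $O(1)$ of $Ka$ modulo $K$, which leaves $O(1)$ choices. For any $m$ that occurs, (d) shows that the nonzero vectors of $\Lambda_m$ have length $\gg R$. So $\Lambda_m$ has $O(1)$ vectors of length $O(R)$. The columns of $G$ are among them, which leaves $O(1)$ choices of $G$.

Finally, suppose that $x_0$ and $x_0'$ both occur with this $G$, and let $v=x_0-x_0'$. Then $\|v\|=O(R)$, and $(m+\alpha)\cdot v/K$ is within $O(R/K)$ of an integer $y$. Hence $(v,Ky-m\cdot v)$ is a vector of $\Lambda_m$ of length $O(R)$, which leaves $O(1)$ choices of $x_0$.

We have shown that $\fail(K,\Omega)\ge c$ for $K_0\le K\le\lambda n^{d+1}$, with constants $c>0$ and $K_0$. Every $K<K_0$ has a multiple in $[K_0,2K_0]$, and failure at that multiple implies failure at $K$. This proves (ii) as soon as $\lambda n^{d+1}\ge2K_0$.

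\paragraph{Step 4: the constant.}
By Proposition~\ref{prop:margin}, all scales above $O_\rho(n^{d+1})$ are lossless when $n_j=\lceil\rho_jn\rceil$. So (ii) forces $\kappa(\rho)<\infty$. The next subsection constructs a blocking cut, and a homothety makes it fit any shape, so $\kappa(\rho)>0$. The asymptotic formula follows from (i) and (ii) on replacing $n$ by $(1\pm o(1))n$. \qed

\subsection{Proof of Proposition \ref{prop:kappa}}
The upper bound follows from Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:margin} with $n_1=\dots=n_d=n$.

For the lower bound, let $v_1,\dots,v_d\in\{0,1\}^d$ have determinant $\pm D_d$, let $v_0=0$, and let $r>0$. Let $\Gamma$ be generated by the vectors $(v_i,0)$ and $(0,r)$. Take $U=\{(v_i,r)\}_{i=0}^d$ and $L=\{(v_i,0)\}_{i=0}^d$. The slope set is given by $|\alpha\cdot v_i-\alpha\cdot v_j|<r$ for all $i,j$. Splitting it according to which $\alpha\cdot v_i$ is smallest, we find that its volume is $(d+1)r^d/D_d$.

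If $r<(D_d/(d+1))^{1/d}$, this volume is less than $1$. The volume is the average number of integer points in a translate, so some translate has none. A shear $(x,y)\mapsto(x,y+\alpha_1\cdot x)$ translates the slope set by $\alpha_1$ and preserves projections and covolume. We obtain a blocking cut of covolume $rD_d$. \qed

\subsection{Proof of Proposition \ref{prop:four}}
Choose integers $y_i$ with $\lambda_0y_0+\lambda_1y_1-\lambda_2y_2-\lambda_3y_3=1$. Prescribe the value $y_i-1/(\lambda_0+\lambda_1)$ at $x^i$ for $i=0,1$, and the value $y_i$ for $i=2,3$. These values satisfy the affine relation among the four points, which is unique up to a factor. So they are the values of an affine function. Let $(M,B)$ convert this function at scale $K$, and put
\[
u_i=Ky_i-M\cdot x^i-B\quad(i=0,1),\qquad u_i=M\cdot x^i+B-Ky_i\quad(i=2,3).
\]
Then $u_0,u_1\ge1$, $u_2,u_3\ge0$ and $\sum_i\lambda_iu_i=K$. \qed

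\subsection{Proof of Theorem \ref{thm:res}}
\paragraph{Part (i).}
Apply the map $(x_1,x_2,y)\mapsto(x_1/n_1,\ x_2/n_2,\ n_1n_2y)$. It takes $\Omega$ into the unit square and multiplies the $j$th slope by $n_1n_2n_j$. We must show that the new slope set $P$ contains an open axis-parallel unit square.

Use Proposition~\ref{prop:margin}, with $\tau$ and $\Delta$ measured in the new coordinates. Then $\tau\Delta$ is still a positive integer, and $\Delta\le\min(i,j)+1\le2$ because $D_2=1$. After a shear and a vertical translation, we may assume that all upper points have height at least $\tau$ and all lower points have height at most $0$, with equality at the $p$'s and $q$'s.

If $\tau\ge1$, then $P$ contains $(-\frac12,\frac12)^2$ and we are done. So assume $\tau<1$. Then
\[
\tau\Delta=1,\qquad\Delta>1,\qquad i=j=1.
\]

\emph{Step 1: four points determine $P$.}
Put $e=\bar p_1-\bar p_0$ and $e'=\bar q_1-\bar q_0$, so that $|\det(e,e')|=\Delta$. A triangle in the unit square has area at most $1/2$. So both terms on the right of
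\[
\det(e,e')=\det(e,\bar q_1-\bar p_0)-\det(e,\bar q_0-\bar p_0)
\]
have absolute value at most $1$. Since $\Delta>1$, the points $\bar q_0,\bar q_1$ lie strictly on opposite sides of the line $\bar p_0\bar p_1$. The same holds with $p$ and $q$ exchanged. Hence the two segments cross at a point $o=\bar p_0+\theta e=\bar q_0+\theta'e'$ with $0<\theta,\theta'<1$. By the same area bound, every point $o+\xi e+\xi'e'$ of the square has $|\xi|,|\xi'|\le1/\Delta<1$.

Since $\tau\Delta=1$, every upper or lower point can be written as $z=k_0p_0+k_1p_1+l_0q_0+l_1q_1$, with integer coefficients of sum $1$. Put $k=k_0+k_1$ and $l=l_0+l_1=1-k$. Then
\[
h(z)=k\tau,\qquad\bar z=o+(k_1-k\theta)e+(l_1-l\theta')e'.
\]
From $|k_1-k\theta|<1$ we see that $k_1$, and hence $k_0$, lies between $0$ and $k$ inclusive. Likewise $l_0$ and $l_1$ lie between $0$ and $l$. For an upper point $k\ge1$ and $l\le0$. For a lower point $k\le0$ and $l\ge1$.

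So an affine function that is positive at $p_0,p_1$ and nonpositive at $q_0,q_1$ is positive at all upper points and nonpositive at all lower points. This proves that
\[
P=\{\alpha:\ \alpha\cdot u<1/\Delta\ \text{ for all }u\in W\},\qquad W=\{\bar p_0,\bar p_1\}-\{\bar q_0,\bar q_1\}.
\]

\emph{Step 2: duality.}
It suffices to find a center $\alpha$ with $\alpha\cdot u+\frac12\|u\|_1\le1/\Delta$ for all $u\in W$. By Farkas' lemma, one exists if
\begin{equation}\label{eq:quad}
\Sigma:=\frac12\sum_{u\in W}c_u\|u\|_1\le1
\quad\text{whenever}\quad c_u\ge0,\quad\sum_uc_uu=0,\quad\sum_uc_u=\Delta.
\end{equation}
It is enough to check the extreme weight vectors $c$, which are supported on at most three elements. The set $W$ is the vertex set of a parallelogram of area $\Delta$, so any three of its elements span a triangle of area $\Delta/2$. By the formula for barycentric coordinates, each of the three weights is the absolute determinant of the other two vectors.

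\emph{Step 3: proof of \eqref{eq:quad}.}
The entries of $e,e'$ lie in $[-1,1]$ and $|e_1e_2'-e_2e_1'|>1$. So one of these vectors has positive slope and the other has negative slope. The four projected points therefore lie in the four different open quadrants around $o$. They form a convex quadrilateral whose sides are, up to sign, the elements of $W$.

By the symmetries of the square, we may assume that the unused side is the right one. Let $X$ be the top side and $Y$ the bottom side, both directed to the right. Let $Z=(\mu,r)$ be the left side, directed upward. After reflecting in a horizontal line if necessary, $\mu\ge0$. Then
\[
0<r\le1,\qquad0<X_1\le1-\mu,\qquad0<Y_1\le1,\qquad-r<X_2\le1-r.
\]
The three vectors are $X,-Y,-Z$ or their negatives, so the relation is $c_XX=c_YY+c_ZZ$. Convexity gives $\det(Y,Z)>0$, and the relation then fixes the signs of the other two determinants:
\[
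c_X=Y_1r-Y_2\mu,\qquad c_Y=X_1r-X_2\mu,\qquad c_Z=Y_1X_2-Y_2X_1.
\]
If three numbers sum to zero, half the sum of their absolute values is the largest absolute value. Applying this in each coordinate gives
\[
\Sigma=c_XX_1+\max\{c_X|X_2|,\ c_Y|Y_2|,\ c_Zr\}.
\]
\begin{itemize}
\item Suppose $Y_2\ge0$. Then $X_2\ge0$, the maximum is $c_XX_2$, and $c_X\le r$. So $\Sigma\le r(2-r)\le1$.
\item Suppose $Y_2=-\nu<0$ and $X_2\ge0$. Then $c_XX_1\le r+\nu\mu$, and the maximum is $c_Zr\le X_2+\nu(1-\mu)$. So $\Sigma\le\nu+r+X_2$. This is the vertical distance between the two right vertices, which is at most $1$.
\item Suppose $Y_2=-\nu<0$ and $X_2<0$. Then $c_XX_1\le(r+\nu\mu)(1-\mu)\le\max(r,\nu)$. Also $c_Y\le(1-\mu)r+r\mu=r$, so the maximum is $c_Y\nu\le\min(r,\nu)$. Hence $\Sigma\le r+\nu$. This is the vertical distance between the upper left and lower right vertices, which is at most $1$.
\end{itemize}
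This proves that $P(f)$ contains the stated rectangle. If $K>n_1n_2\max(n_1,n_2)$, both of its sides are longer than $1/K$, so it contains a point of $K^{-1}\Z^2$.

\paragraph{Part (ii).}
The upper bound follows from part (i) and Theorem~\ref{thm:main}(ii). For the lower bound, let $r=\max(\rho_1,\rho_2)$ and take
\[
\Gamma=\rho_1\Z\times\rho_2\Z\times r\Z,\qquad U=\{(0,0,0),(\rho_1,\rho_2,r)\},\qquad L=\{(\rho_1,0,0),(0,\rho_2,0)\}.
\]
The slope set is $(0,r/\rho_1)\times(0,r/\rho_2)$. One of its factors is $(0,1)$, so the cut is blocking.

\paragraph{Part (iii).}
Part (i) shows that $e\ge3k$ suffices. For the converse it is enough to rule out $K=2^{3k-1}$ on the smaller box, where $n_1=q:=2^k-2$ and $n_2=q+1$.

For $k\ge5$, apply Proposition~\ref{prop:four} to the points $(0,0)$, $(q-1,q)$, $(q,0)$, $(0,q+1)$, with
\[
(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(q^2-q-1,\ q^2+q,\ q^2-1,\ q^2).
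\]
Modulo $q$ these coefficients are $-1,0,-1,0$, while $K=(q+2)^3/2\equiv4$. A representation $K=\sum_i\lambda_iu_i$ therefore has $u_0+u_2\ge q-4$, and so $K\ge(q-4)(q^2-q-1)$. This is false, because
\[
(q-4)(q^2-q-1)-K=q^3/2-8q^2-3q>0\qquad\text{for }q\ge30.
\]

For $k=4$, use the points $(0,0)$, $(13,15)$, $(0,15)$, $(14,1)$, with coefficients $182,210,197,195$. If $2048$ were lossless, then $2048-182-210=1656$ would be a sum of $m$ of these coefficients, with repetitions allowed. Thus $1656=182m+13i+15j$ with $0\le i,j\le m$, and $m$ must be $8$ or $9$. For $m=9$, the equation $13i+15j=18$ has no nonnegative solution. For $m=8$, the only nonnegative solution of $13i+15j=200$ is $(5,9)$, which has $j>m$. \qed

\subsection{Proof of Theorem \ref{thm:typ}}
(i) Round every entry of $(a,b)$ to the nearest multiple of $1/K$. This changes $a\cdot x+b$ by at most $dn/K$ on $\Omega$. For each $x$, the number $a\cdot x+b$ is uniform modulo $1$, so its floor changes with probability at most $2dn/K$. Now sum over $x\in\Omega$.

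For (ii) and (iii), put $\eps=1600(d+1)^3/(\eta|\Omega|)$. Call $(a,b)$ \emph{rigid} if every $(\alpha,\beta)$ with the same pattern has $\|\alpha-a\|<10\eps/n$, and for each $\alpha$ the possible $\beta$ lie in an interval of length $2\eps$. We claim that $(a,b)$ is rigid with probability at least $1-\eta/2$.

If $\eps\ge1$, every parameter is rigid, as one sees from the values at $0$ and at the adjacent corners of $\Omega$. So let $\eps<1$. Let $E^+$ be the set of $x\in\Omega$ at which the fractional part of $a\cdot x+b$ exceeds $1-\eps$, and let $E^-$ be the set at which it is less than $\eps$. Put $X_0=1$ and $X_j=2x_j/n-1\in[-1,1]$ for $1\le j\le d$. Define
\[
Z_{ij}^\pm=\frac1{\eps|\Omega|}\sum_{x\in E^\pm}X_iX_j-\frac1{|\Omega|}\sum_{x\in\Omega}X_iX_j\qquad(0\le i,j\le d).
\]
For $x\ne x'$ the integer vectors $(x,1)$ and $(x',1)$ are linearly independent, so the fractional parts are uniform and pairwise independent. Each $Z_{ij}^\pm$ therefore has mean $0$ and variance at most $1/(\eps|\Omega|)$. By Markov's inequality, with probability at least $1-\eta/2$ the sum of all $2(d+1)^2$ squares $(Z^\pm_{ij})^2$ is at most $1/(400(d+1))$. In that event, the Cauchy--Schwarz inequality gives
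\begin{equation}\label{eq:conc}
\sum_{i=0}^d|Z_{ij}^\pm|\le\frac1{20}\qquad\text{for every $j$ and both signs}.
\end{equation}

Assume \eqref{eq:conc}, and let $(a+\delta,b+\delta_0)$ have the same pattern as $(a,b)$. Then
\begin{equation}\label{eq:pin}
\delta\cdot x+\delta_0<\eps\ \text{ on }E^+,\qquad\delta\cdot x+\delta_0>-\eps\ \text{ on }E^-.
\end{equation}
Choose $j\ge1$ and $\sigma\in\{1,-1\}$ with $\sigma\delta_j=\|\delta\|$. Give each $x\in E^\pm$ the nonnegative weight $w^\pm(x)=(1\pm\sigma X_j)/(\eps|\Omega|)$. On $\Omega$, the product $X_iX_{i'}$ has mean $0$ for $i\ne i'$, and $X_j^2$ has mean $(n+2)/(3n)\ge1/3$. By \eqref{eq:conc}, each total weight lies in $[0.9,1.1]$, and
\[
\pm\sum_{x\in E^\pm}w^\pm(x)\sum_{i=1}^d\delta_iX_i\ \ge\ \Big(\frac13-\frac1{10}\Big)\|\delta\|.
\]
Let $m^\pm$ be the weighted mean of $\delta\cdot x$ on $E^\pm$. Since $(\frac13-\frac1{10})/1.1>\frac15$, we get $m^+-m^-\ge n\|\delta\|/5$. On the other hand, \eqref{eq:pin} gives $-\eps-m^-<\delta_0<\eps-m^+$. Hence $\|\delta\|<10\eps/n$, and $\delta_0$ lies in an interval of length at most $2\eps$. This proves the claim.

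(ii) If $(a,b)$ is rigid and convertible, then $a_1$ is within $10\eps/n$ of a multiple of $1/K$. This has probability at most $20K\eps/n\le\eta/2$. So $(a,b)$ is convertible with probability at most $\eta$.

(iii) Take $\eta=1/2$. If a pattern arises from a rigid parameter, then the set of all its parameters has measure at most $2\eps(20\eps/n)^d$. Therefore $\frac12\le\frac14+2\eps(20\eps/n)^d\,|\mathcal F|$, which gives the lower bound.

For the upper bound, use the rounding in (i) with $K=4dn|\Omega|$. There are at most $(K+1)^d$ rounded slopes. For each slope, the biases in $[0,1)$ give at most $|\Omega|$ patterns, since the value at each $x\ne0$ changes at most once and the value at $0$ does not change. So a family of $(K+1)^d|\Omega|$ patterns suffices. \qed

\end{document}
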